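\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}

\begin{document}

\begin{center}
{\bf\LARGE A short proof of the two-level barrier solution of the dividend problem for a diffusion under constant and proportional transaction costs}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Bai and Paulsen (Stochastic Process.\ Appl.\ 122, 2012) studied optimal dividends under constant and proportional costs for a nondegenerate diffusion whose drift has slope above the discount rate up to some level, and not above it afterwards. They solved two problems in which liquidation is optimal at a low surplus but not at a somewhat higher one. Either a two-level barrier strategy is optimal, or no strategy is optimal when the initial surplus is large.

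We give a short proof for both problems at once, under the same hypotheses. Among the solutions of the underlying differential equation that are tangent to the liquidation payoff, we take the last one whose excess over that payoff stays nonnegative and never falls by more than the fixed cost. This choice yields the value function. The barrier equations and the existence criteria follow, with amendments to one boundary case and one limit formula.
\end{abstract}

\section{Introduction and problem formulation}

Fix a filtered probability space that satisfies the usual conditions and carries a Brownian motion $W$. In the absence of dividends, the surplus of a company is the diffusion
$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x\ge 0.$$
Lowering the surplus by $\xi$ brings the shareholders $k\xi-K$, where $k>0$ and $K>0$. A strategy $\pi=(\tau_j,\xi_j)_{j\ge1}$ lists the times and sizes of the payments, and produces the left continuous surplus
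$$X^\pi_t=x+\int_0^t\mu(X^\pi_s)\,ds+\int_0^t\sigma(X^\pi_s)\,dW_s-\sum_{\tau_j<t}\xi_j .$$

\begin{definition}
We call $\pi$ admissible if the $\tau_j\ge0$ are stopping times that increase strictly while finite and tend to infinity a.s., and each $\xi_j$ is ${\cal F}_{\tau_j}$-measurable with $0<\xi_j\le X^\pi_{\tau_j}$.
\end{definition}

With the ruin time $\tau=\inf\{t:X^\pi_t<0\}$ and a discount rate $\lambda>0$, put
$$V_\pi(x)=E_x\sum_{\tau_j\le\tau}e^{-\lambda\tau_j}(k\xi_j-K),\qquad V^*(x)=\sup_{\pi\ \rm admissible}V_\pi(x).$$
To \emph{liquidate} is to pay out the whole surplus $x$, which earns
$$\ell(x)=kx-K.$$

\begin{definition}
The simple barrier strategy $\pi_{u,0}$ liquidates as soon as the surplus is at least $u$. For $0<u\le a<b$ and $y\in\{0\}\cup(a,b)$, the two-level strategy $\pi_{(u,0)(a,b,y)}$ liquidates when the surplus is in $[u,a]$, lowers it to $y$ when it is at least $b$, and otherwise waits.
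\end{definition}

The following assumptions are implied by those of Bai and Paulsen \cite{BP12}.
\begin{itemize}
\item[A1.] $\mu$ and $\sigma$ are Lipschitz continuous and continuously differentiable.
\item[A2.] $\sigma^2>0$ on $[0,\infty)$. In particular, ruin is immediate at $0$.
\item[A3.] For some $x_\lambda\in[0,\infty)$, $\mu'>\lambda$ on $[0,x_\lambda)$ and $\mu'\le\lambda$ on $[x_\lambda,\infty)$.
\end{itemize}
Write
$$Lf=\tfrac12\sigma^2f''+\mu f'-\lambda f,\qquad q=L\ell=k\mu-\lambda\ell .$$
By A3, $q$ is strictly increasing on $[0,x_\lambda]$ and nonincreasing on $[x_\lambda,\infty)$. Let $g$ solve $Lg=0$ with $g(0)=0$ and $g'(0)>0$, and set
$$I(y,x,c)=\int_y^x\big(k-cg'(t)\big)\,dt .$$
Call $(y,x)$ a \emph{critical pair} for $c>0$ if $0\le y<x$, $I(y,x,c)=K$, $cg'(x)=k$, and either $y>0$ and $cg'(y)=k$, or $y=0$ and $cg'(0)<k$.

In \cite{BP10} the dividend problem was split into cases according to the shape of $g$, and a single barrier was found to be optimal in most of them. The cases taken up in \cite{BP12} have two features in common. First, there are $0<x_1^*\le x_\lambda\le x_2^*\le\infty$ such that $g$ is convex on $[0,x_1^*]$, concave on $[x_1^*,x_2^*)$ and convex on $[x_2^*,\infty)$. Second, there are $c^*>0$ and $u\in(0,x_1^*)$ with
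\begin{equation}\label{hyp}
c^*g(u)=\ell(u),\qquad c^*g'(u)=k,\qquad c^*\lim_{x\to\infty}g'(x)\ge k,\qquad q(x_\lambda)>0 .
\end{equation}
Given A1--A3 and these two features, the task is to find $V^*$, and an optimal strategy if there is one, in the following situations.

\medskip\noindent{\bf Problem 1} (cases R5 and R6 of \cite{BP12}). Here $x_2^*<\infty$, no $c>c^*$ has a critical pair, and every critical pair for $c^*$ has $x\le u$.

\medskip\noindent{\bf Problem 2} (case R7 of \cite{BP12}). Here $x_2^*=\infty$.

\medskip
The only earlier solution known to us is that of \cite{BP12}. It analyses the ratio of the second derivatives of two special solutions of $Lf=0$, and builds three root functions with the implicit function theorem. It then differentiates two integrals along these roots, solves the barrier equations case by case, and checks the variational inequalities interval by interval.

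Our proof needs none of these steps. The nonlocal variational inequality says that $V^*-\ell$ never falls by more than $K$. We select the candidate by this inequality, so it holds by construction. Smooth fit at the upper barrier comes from a local minimum, and the remaining inequality from comparing that minimum with an earlier maximum.

Several ingredients are borrowed. The tangent curves used below are those of \cite{BP12}, labelled differently. For optimal stopping, Guerra, Nunes and Oliveira \cite[Proposition 4.2]{GNO} locate a free boundary through a tangent solution that stays nonnegative while its neighbours do not. Our selection rule is the analogue of theirs for impulse control. The verification argument is standard, and the description of the value as a least superharmonic or concave majorant is developed in \cite{Chr,Eg}. Related fixed cost problems are solved in \cite{LZ} for diffusions that cannot reach zero, and in \cite{WXYYZ} for piecewise constant coefficients. No lemma or theorem from these papers is used in our proofs.

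Section 2 introduces the candidates and Section 3 gives the solution. Section 4 derives the barrier equations and recovers the theorems of \cite{BP12}, with the amendments listed at its end. References to \cite{BP12} are to its arXiv version.

\section{Some preliminary results}

From here on the hypotheses of Problem 1 or Problem 2 are in force. The proofs are collected in the appendix. We start with an elementary comparison principle, which shows in particular that $g'>0$.

\begin{lemma}\label{comp}
Let $0\le x_0<R$, and let $v\in C^2[x_0,R]$ satisfy $Lv\ge0$, $v(x_0)\ge0$ and $v'(x_0)\ge0$. Then $v\ge0$ and $v'\ge0$. Both are positive on $(x_0,R]$ if, in addition, $v'(x_0)>0$ or $Lv>0$ on $(x_0,R)$.
\end{lemma}

The shape of $g$, and the difference between the two problems, matter only through the next lemma.

\begin{lemma}\label{start}
$I(y,x,c^*)\le K$ for $0\le y\le x$, with strict inequality if $x>u$.
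\end{lemma}

Taking $y=0$ gives $c^*g\ge\ell$, with equality at $u$. Hence $g''(u)\ge0$, and $q(u)=-\frac12\sigma^2(u)c^*g''(u)\le0$. So there is a $z\in[u,x_\lambda)$ with
$$q<0\ \mbox{ on }[0,z),\qquad q(z)=0,\qquad q>0\ \mbox{ on }(z,x_\lambda].$$
For $a\in[u,z]$ let $f_a$ be the solution that is tangent to $\ell$ at $a$:
$$Lf_a=0,\qquad f_a(a)=\ell(a),\qquad f_a'(a)=k .$$
Thus $f_u=c^*g$. Define the candidate $U_a$, its excess $w_a$ over liquidation, and the \emph{drawdown} $D_a$ of the excess by
$$U_a=\begin{cases}c^*g&\mbox{on }[0,u],\\ \ell&\mbox{on }[u,a],\\ f_a&\mbox{on }[a,\infty),\end{cases}
\qquad w_a=U_a-\ell,\qquad D_a(x)=\max_{[0,x]}w_a-w_a(x).$$
All three are jointly continuous in $(a,x)$, and $Lw_a=-q$ on $(a,\infty)$. The inequality $D_a(x)\le K$ is the same as
$$U_a(x)-U_a(y)\ge k(x-y)-K\quad\mbox{for all }y\in[0,x].$$
We call $a$ \emph{safe} if $D_a\le K$ on $[0,\infty)$.

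\begin{lemma}\label{basic}
Let $a\in[u,z]$.
\begin{itemize}
\item[(a)] $U_a$ is continuously differentiable, $U_a'>0$, and $LU_a\le0$ except at $u$ and $a$. Moreover $D_a\le K$ on $[0,a]$, and
\begin{equation}\label{D}
D_a(x)=\max\Big\{K,\max_{[a,x]}w_a\Big\}-w_a(x),\qquad x\ge a .
\end{equation}
\item[(b)] On $(a,z]$ we have $w_a>0$, $w_a'>0$ and $D_a<K$.
\item[(c)] There is a largest safe point $a^*$, and $u\le a^*<z$.
\end{itemize}
\end{lemma}

For $a\in[u,z)$ put
$$b(a)=\inf\{x>a:D_a(x)\ge K\}\in(z,\infty],\qquad \bar U_a(x)=\ell(x)+w_a\big(x\wedge b(a)\big).$$
Suppose that $b(a)<\infty$. Let $y(a)=0$ if $w_a\le K$ on $[0,b(a)]$. Otherwise let $y(a)\in(a,b(a))$ be the last maximum point of $w_a$ on that interval. Since $w_a(0)=K$, in both cases
\begin{equation}\label{touch}
w_a(y(a))-w_a(b(a))=K .
\end{equation}
We write $\pi_a=\pi_{(u,0)(a,b(a),y(a))}$.

\section{Solution of Problems 1 and 2}

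\begin{theorem}\label{main}
Assume the hypotheses of Problem 1 or Problem 2. Let $a^*$ be the largest safe point and $b^*=b(a^*)$. Then $V^*$ is continuously differentiable, and
$$V^*(x)=\bar U_{a^*}(x)=\begin{cases}
c^*g(x),&x\in[0,u),\\
kx-K,&x\in[u,a^*),\\
f_{a^*}(x),&x\in[a^*,b^*),\\
f_{a^*}(b^*)+k(x-b^*),&x\in[b^*,\infty).
\end{cases}$$
\begin{itemize}
\item[(a)] If $b^*<\infty$, then $a^*>u$, and the two-level strategy $\pi_{a^*}$ is optimal for every initial surplus.
\item[(b)] If $b^*=\infty$, then $\pi_{u,0}$ is optimal for $x\le a^*$, and no strategy is optimal for $x>a^*$. For every $x$, $V_{\pi_a}(x)\to V^*(x)$ as $a\downarrow a^*$.
\end{itemize}
Any safe $a$ with $b(a)<\infty$ equals $a^*$.
\end{theorem}

This solves both problems. The next section only puts the answer in a more explicit form.

\section{The barrier equations and the individual cases}

\begin{lemma}\label{shape}
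\begin{itemize}
\item[(a)] For $a\in[u,z]$ the limit $s(a)=\lim_{x\to\infty}f_a'(x)$ exists, and $s(a)\ge k$ if $a$ is safe. Either $s\equiv\infty$, or $s$ is finite, continuous and strictly decreasing.
\item[(b)] For $a\in[u,z)$ there are $\zeta_1\in(a,z)$ and $\zeta_2\in(x_\lambda,\infty]$ such that $f_a''$ is positive on $[a,\zeta_1)$, negative on $(\zeta_1,\zeta_2)$ and nonnegative on $[\zeta_2,\infty)$.
\item[(c)] For $a\in[u,z)$, the set $\{x>a:f_a'(x)<k\}$ is either empty or an interval $(m,n)$. In the latter case $z<m<\zeta_2\le n\le\infty$, and $f_a'>k$ on $(a,m)\cup(n,\infty)$. If $n<\infty$, then $\zeta_2<n$ and $s(a)>k$.
\end{itemize}
\end{lemma}

Put $m=n=\infty$ when the set in (c) is empty. On $[a,\infty)$, the excess $w_a$ first rises by $A(a)$, then falls by $B(a)$, and never falls again, where
$$A(a)=\int_a^m(f_a'-k)\,dx,\qquad B(a)=\int_m^n(k-f_a')\,dx .$$

\begin{theorem}\label{eqs}
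Assume the hypotheses of Problem 1 or Problem 2.
\begin{itemize}
\item[(a)] A point $a\in[u,z)$ is safe if and only if $B(a)\le\min\{A(a),K\}$.
\item[(b)] $b^*<\infty$ if and only if some $a\in[u,z)$ has $n<\infty$ and $B(a)=\min\{A(a),K\}$. Such an $a$ equals $a^*$. For it $b^*=n$,
$$u<a^*<\zeta_1<z<m<\zeta_2<b^*,\qquad f_{a^*}'(a^*)=f_{a^*}'(m)=f_{a^*}'(b^*)=k,$$
and exactly one of the following holds.
\begin{itemize}
\item[(i)] $A(a^*)=B(a^*)\le K$. Then $\pi_{(u,0)(a^*,b^*,0)}$ is optimal, and $V^*(x)=kx-K$ for $x\ge b^*$.
\item[(ii)] $A(a^*)>B(a^*)=K$. Then $\pi_{(u,0)(a^*,b^*,m)}$ is optimal, and $V^*(x)=f_{a^*}(m)+k(x-m)-K$ for $x\ge b^*$.
\end{itemize}
\item[(c)] $b^*=\infty$ if and only if the equation $s(a)=k$ has a safe root. That root is then $a^*$, and $V^*$ is the pointwise limit of the values of $\pi_{(u,0)(a^*,b,0)}$ as $b\to\infty$.
\end{itemize}
\end{theorem}

We now compare this with \cite{BP12}. There $g=g_2-g_1$, where $g_1$ and $g_2$ are positive solutions of $Lg_i=0$ with $g_i(0)=1$, $g_1'(x_\lambda)=0$ and $g_2'>0$. The curves are $g(\cdot\,;\beta)=g_2-\beta g_1$, and $h=g_2''/g_1''$ has the limit $h_\infty$ at infinity.

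Each $f_a$ is a positive multiple of exactly one $g(\cdot\,;\beta)$, and this is the meaning of the equation $\gamma(\beta,a)=0$ in \cite{BP12}. As $a$ increases from $u$ to $z$, the label $\beta=\beta(a)$ decreases continuously from $1$ to $h(z)$. Write $a_0$ for the root of $s(a)=k$ in $[u,z)$, when there is one. The notations then correspond as follows; the details are checked in the appendix.
$$\begin{array}{c|c}
\mbox{Bai and Paulsen}&\mbox{this paper}\\ \hline
\bar u^*,\ \ \underline z,\ \ c_\beta\, g(\cdot\,;\beta)&u,\ \ z,\ \ f_a\\
u_1(\beta),\ \ u_2(\beta),\ \ u_3(\beta)&a,\ \ m,\ \ n\\
h_-^{-1}(\beta),\ \ h_+^{-1}(\beta)&\zeta_1,\ \ \zeta_2\\
J_1(\beta),\ \ J_2(\beta),\ \ J_{13}(\beta)&-A(a),\ \ B(a),\ \ B(a)-A(a)\\
G(\beta)&s(a)/k\\
u_1(\alpha_0)\mbox{ outside case G1},\ \ u_1(\hat\beta)&a_0
\end{array}$$
Each case of \cite{BP12} is contained in the case with the same label below. In G2--G4 it is understood that $s(z)<k<s(u)$, so that $a_0$ exists.
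\begin{itemize}
\item[G1.] $s(z)\ge k$.
\item[G2.] $B(a_0)\ge A(a_0)$.
\item[G3.] $A(a_0)>B(a_0)>K$.
\item[G4.] $B(a_0)<A(a_0)$ and $B(a_0)\le K$. This is also H3.
\item[G5.] $s(u)=k$. This is also H4.
\item[H1, H2.] $a_0$ exists and $f_{a_0}$ is concave on $[x_\lambda,\infty)$.
\end{itemize}
Let G2$'$ denote the boundary part of G2 in which $A(a_0)=B(a_0)\le K$.

\begin{corollary}\label{cases}
Assume the hypotheses of Problem 1 or Problem 2.
\begin{itemize}
\item[(a)] In G1, in G2 outside G2$\,'$, and in G3, we have $b^*<\infty$, so Theorem \ref{eqs}(b) applies. In G3 its alternative (ii) holds.
\item[(b)] In G2$\,'$, G4, G5, H1 and H2, we have $b^*=\infty$ and $V^*=U_{a_0}$, so Theorem \ref{main}(b) applies with $a^*=a_0$. In G5, $V^*=c^*g$.
\end{itemize}
\end{corollary}

Part (a), with Theorem \ref{eqs}(b), gives Propositions 2.1 and 2.2 and Theorems 3.1 and 4.1 of \cite{BP12}. Part (b) gives its Theorems 3.2 and 3.3 and the last two theorems of its Section 4.

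\medskip\noindent{\bf Remark.} Our statements differ from those of \cite{BP12} in three places.
\begin{enumerate}
\item In \cite{BP12} an optimal two-level strategy is asserted in all of G2. Whenever G2$'$ occurs this is impossible, by part (b). The construction in \cite{BP12} then puts the upper barrier at infinity.
\item In G4, H1 and H2, $V^*$ is said there to be the limit of the values of the simple strategies $\pi_{b,0}$ for $x>a_0$. These values are $\ell(b)g(x)/g(b)$, so their limit is a multiple of $g$. But $f_{a_0}$ is not a multiple of $g$ when $a_0>u$. The liquidation interval has to be kept, as in Theorem \ref{eqs}(c).
\item In G5, the absence of an optimal strategy concerns only $x>u$.
\end{enumerate}

\appendix
\section{Appendix: Proofs}

Throughout, $p(x)=\exp\int_0^x2\mu/\sigma^2$.

\pf{Lemma \ref{comp}} We have
$$v(x)=v(x_0)+\int_{x_0}^xv',\qquad p(x)v'(x)=p(x_0)v'(x_0)+\int_{x_0}^x\frac{2p}{\sigma^2}(\lambda v+Lv).$$
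With $Lv$ regarded as given, this is a linear Volterra system for $(v,v')$ whose data and kernels are nonnegative. Its Picard iterates are nonnegative, hence so are $v$ and $v'$. The strict inequalities can now be read off from the two formulas. \qed

\medskip
If $Lf=0$, then differentiating $\sigma^2f''=2(\lambda f-\mu f')$ gives
\begin{equation}\label{curv}
(p\sigma^2f'')'=2p(\lambda-\mu')f' .
\end{equation}
So where $f'>0$, the function $p\sigma^2f''$ is strictly decreasing to the left of $x_\lambda$ and nondecreasing to the right of it.

\pf{Lemma \ref{start}} Since $g''(x_1^*)\ge0$, (\ref{curv}) shows that $g''>0$ on $[0,x_1^*)$. Hence $k-c^*g'$ is positive on $[0,u)$ and negative on $(u,x_1^*]$. Also $I(0,u,c^*)=K$. In Problem 2, concavity and (\ref{hyp}) give $k-c^*g'\le0$ on $[x_1^*,\infty)$, and the lemma follows.

In Problem 1 let $\delta(c)=\sup_{0\le y\le x}I(y,x,c)$. If $\delta(c)=K$ and the supremum is attained at $(y,x)$, then $(y,x)$ is a critical pair for $c$. This is the first order condition; when $y=0$, the inequality $cg'(0)\le k$ is strict because $g''(0)>0$.

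For $c>c^*$ we have $cg'>k$ near infinity, so the supremum is finite and attained. On $(c^*,\infty)$ the function $\delta$ is convex, hence continuous. It vanishes for large $c$, since $\inf g'>0$. If $\delta(c^*)>K$, then $\delta>K$ just to the right of $c^*$, so $\delta(c)=K$ for some $c>c^*$. This $c$ would have a critical pair, which is excluded. Thus $\delta(c^*)\le K$. Any pair with $I(y,x,c^*)=K$ is therefore critical for $c^*$, and so has $x\le u$. \qed

\pf{Lemma \ref{basic}} (a) The three pieces of $U_a$ are tangent at $u$ and $a$. Their slopes are positive by Lemma \ref{comp}, as $\ell(a)\ge c^*g(u)>0$. On $(u,a)$, $LU_a=q<0$. For $x\le u$, Lemma \ref{start} gives
$$w_a(x)=K-I(0,x,c^*)\ge0,\qquad w_a(x)=I(x,u,c^*)\le K.$$
So $0\le w_a\le K=w_a(0)$ on $[0,a]$, which proves the claims about $D_a$.

(b) On $(a,z)$ we have $Lw_a=-q>0$. Apply Lemma \ref{comp} on $[a,z]$, and then (\ref{D}).

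(c) By continuity the safe points form a closed set. It contains $u$, because $D_u(x)=\max_{y\le x}I(y,x,c^*)$. It does not contain $z$: Lemma \ref{comp}, applied to $-w_z$ on $[z,x_\lambda]$, gives $w_z(x_\lambda)<0$, so that $D_z(x_\lambda)>K$. \qed

\medskip
The next lemma is the usual verification argument. Call $F$ a \emph{supersolution} if it is $C^1$, piecewise $C^2$ and strictly increasing, $F(0)=0$, $LF\le0$ outside a finite set, and
\begin{equation}\label{qvi}
F(x)-F(y)\ge k(x-y)-K,\qquad 0\le y\le x .
\end{equation}

\begin{lemma}\label{ver}
\begin{itemize}
\item[(a)] Every supersolution $F$ satisfies $V^*\le F$.
\item[(b)] If moreover (\ref{qvi}) is strict whenever $x>a$, then $V_\pi(x)<F(x)$ for all $x>a$ and all admissible $\pi$.
\item[(c)] Let $a\in[u,z)$. Then $V_{\pi_{u,0}}=U_a$ on $[0,a]$. If $b(a)<\infty$, then $V_{\pi_a}=\bar U_a$.
\end{itemize}
\end{lemma}

\noindent{\sl Proof.} Write $X=X^\pi$ and $\Delta_j=F(X_{\tau_j})-F(X_{\tau_j+})$. It\^o's formula holds for functions with an absolutely continuous derivative \cite[Section 3.7]{KS}, and by A2 the surplus spends zero time at any fixed level. Hence
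\begin{align*}
N_t&:=e^{-\lambda(t\wedge\tau)}F(X_{(t\wedge\tau)+})+\sum_{\tau_j\le t\wedge\tau}e^{-\lambda\tau_j}\Delta_j\\
&\phantom{:}=F(x)+\int_0^{t\wedge\tau}e^{-\lambda s}LF(X_s)\,ds+\int_0^{t\wedge\tau}e^{-\lambda s}(\sigma F')(X_s)\,dW_s .
\end{align*}

(a) We have $\Delta_j\ge(k\xi_j-K)^+$. So $N$ is a nonnegative local supermartingale, and thus a supermartingale. With $S=\sum_{\tau_j\le\tau}e^{-\lambda\tau_j}\Delta_j\le N_\infty$, we get $V_\pi(x)\le E_xS\le F(x)$.

(b) Suppose $V_\pi(x)=F(x)$ with $x>a$. Then a.s.\ $\Delta_j=k\xi_j-K$ at every payment, so payments are made only from levels at most $a$. Let $\Gamma=\{\tau_1\le\tau,\ \tau_1<\infty\}$. On $\Gamma$ we have $N_{\tau_1}=e^{-\lambda\tau_1}F(X_{\tau_1})\le F(a)$, and off $\Gamma$ we have $S=0$. Optional sampling gives $E_xS\le E_x[N_{\tau_1}1_\Gamma]\le F(a)<F(x)$, a contradiction.

(c) The strategy $\pi_a$ is admissible, since its passage times from $y(a)$ to $b(a)$ are independent, identically distributed and positive. Let $x\le b(a)$ and use the formula for $N$ with $F=U_a$. For $0<t\le\tau$ the surplus lies in $[0,u]\cup[a,b(a)]$, where $LF=0$ apart from the endpoints. So $N$ is a martingale. Every payment has $\Delta_j=k\xi_j-K$, either because $F=\ell$ on $[u,a]$ or by (\ref{touch}). As $X$ is bounded and $F(0)=0$, letting $t\to\infty$ gives $V_{\pi_a}(x)=U_a(x)$. For $x>b(a)$, the first payment earns $k(x-b(a))$ more than it does from $b(a)$. The argument for $\pi_{u,0}$ with $x\le a$ is the same. \qed

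\pf{Theorem \ref{main}} Let $a$ be any safe point with $b=b(a)<\infty$, and write $w=w_a$. We show that $\bar U_a$ is a supersolution.

By safety and (\ref{touch}), $w\ge w(y(a))-K=w(b)$ to the right of $y(a)$. So $b$ is a local minimum of $w$, which gives $w'(b)=0$ and $w''(b)\ge0$. In particular $\bar U_a$ is $C^1$.

Let $m$ be a maximum point of $w$ on $[a,b]$. Then $w(m)>0=w(a)$, and (\ref{D}) gives $w(b)=(w(m)-K)^+<w(m)$. So $a<m<b$, $w'(m)=0$ and $w''(m)\le0$. Evaluating $Lw=-q$ at $b$ and at $m$, we obtain
$$q(b)\le\lambda w(b)<\lambda w(m)\le q(m).$$
Since $m<b$ and $q$ increases up to $x_\lambda$, this forces $b>x_\lambda$. Therefore
$$L\bar U_a(x)=q(x)-\lambda w(b)\le q(b)-\lambda w(b)\le0,\qquad x>b .$$
The drawdown of $\bar U_a-\ell$ at $x$ is $D_a(x\wedge b)\le K$, which is (\ref{qvi}). With Lemma \ref{basic}(a), this shows that $\bar U_a$ is a supersolution. By Lemma \ref{ver}(a) and (c),
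$$V^*\le\bar U_a=V_{\pi_a}\le V^* .$$
Taking $a=a^*$ settles the case $b^*<\infty$. Here $a^*>u$, because $b(u)=\infty$ by Lemma \ref{start}.

Now let $b^*=\infty$. Then $U_{a^*}$ is a supersolution, and $D_{a^*}<K$ on $(a^*,\infty)$. A point $a\in(a^*,z)$ is not safe, so $b(a)<\infty$. For fixed $R>z$, continuity gives $D_a<K$ on $[z,R]$ when $a$ is close to $a^*$. With Lemma \ref{basic}(b), this shows that $b(a)\to\infty$ as $a\downarrow a^*$. Hence, for every $x$,
$$U_{a^*}(x)\ge V^*(x)\ge V_{\pi_a}(x)=\bar U_a(x)\longrightarrow U_{a^*}(x).$$
So $V^*=U_{a^*}$, and the rest of (b) follows from Lemma \ref{ver}(b) and (c).

Finally, $\bar U_a-\ell$ vanishes on $[u,a]$ and is positive on $(a,z]$, so $\bar U_a$ determines $a$. A safe $a$ with $b(a)<\infty$ has $\bar U_a=V^*=\bar U_{a^*}$, and therefore equals $a^*$. \qed

\pf{Lemma \ref{shape}} (a) By (\ref{curv}), $f_a'$ is eventually monotone, so $s(a)$ exists. If $a$ is safe, then $f_a\ge\ell$ on $[a,\infty)$, and so $s(a)\ge k$. In particular $s(u)>0$.

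For $a,a'\in[u,z]$, let $\theta_-$ be the smaller and $\theta_+$ the larger of $f_{a'}(z)/f_a(z)$ and $f_{a'}'(z)/f_a'(z)$. Lemma \ref{comp}, applied to $f_{a'}-\theta_-f_a$ and to $\theta_+f_a-f_{a'}$, gives
\begin{equation}\label{ratio}
\theta_-f_a'\le f_{a'}'\le\theta_+f_a'\quad\mbox{on }[z,\infty).
\end{equation}
The numbers $\theta_\pm$ are positive and tend to $1$ as $a'\to a$. If $a<a'$, then $f_a-f_{a'}$ has positive value and slope at $a'$ by Lemma \ref{basic}(b). By Lemma \ref{comp},
\begin{equation}\label{mono}
f_a>f_{a'}\quad\mbox{and}\quad f_a'>f_{a'}'\quad\mbox{on }[a',\infty),
\end{equation}
so $\theta_+<1$. The claims about $s$ follow by letting $x\to\infty$ in (\ref{ratio}).

(b) The function $r_a=f_a'\ell-kf_a$ satisfies $r_a(a)=0$ and $(pr_a)'=-2pqf_a/\sigma^2$. Hence
\begin{equation}\label{wr}
r_a>0\quad\mbox{on }(a,z].
\end{equation}
Since $k\mu(z)=\lambda\ell(z)$, the equation $Lf_a=0$ gives
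$$\tfrac12(\sigma^2f_a'')(a)=-q(a)>0,\qquad \tfrac12(\sigma^2f_a'')(z)=-\lambda r_a(z)/k<0 .$$
Now apply (\ref{curv}).

(c) The slope $f_a'$ exceeds $k$ on $(a,z]$, decreases strictly on $[z,\zeta_2)$, and is nondecreasing afterwards. So the set is empty or an interval as described. If $n<\infty$, then $f_a'(\zeta_2)<k=f_a'(n)$. Thus $f_a''>0$ at some point of $(\zeta_2,n)$, and by (\ref{curv}) from that point on. This gives $f_a'>k$ on $(n,\infty)$ and $s(a)>k$. \qed

\pf{Theorem \ref{eqs}} By (\ref{D}), $D_a<K$ on $(a,m]$. Between $m$ and $n$ it increases strictly towards $K+B(a)-\min\{A(a),K\}$, and beyond $n$ it does not increase. This proves (a).

It also shows that a safe $a$ has $b(a)<\infty$ exactly when $n<\infty$ and $B(a)=\min\{A(a),K\}$. In that case $b(a)=n$, while $y(a)=0$ if $A(a)\le K$ and $y(a)=m$ otherwise. So (b) follows from Theorem \ref{main} and Lemma \ref{shape}.

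For (c), we claim that $b^*=\infty$ if and only if $s(a^*)=k$. If $b^*<\infty$, then $s(a^*)>k$ by Lemma \ref{shape}(c). Let $b^*=\infty$, and suppose that $s(a^*)>k$. By (\ref{ratio}) there is an $R$ such that $f_a'>k$ on $[R,\infty)$ for all $a$ close to $a^*$. But for $a\in(a^*,z)$ the point $b(a)$ lies in $(m,n]$, so $f_a'(b(a))\le k$. Since $b(a)\to\infty$ as $a\downarrow a^*$, this is a contradiction. As $s(a^*)\ge k$, the claim follows. Moreover, a safe root $a_0$ of $s=k$ satisfies $a_0\le a^*$ and $s(a_0)\le s(a^*)$, so it equals $a^*$.

For the limit formula only $x>a^*$ needs attention. Let $L\psi=0$, $\psi(a^*)=0$ and $\psi'(a^*)=1$. Started in $(a^*,b)$, the strategy $\pi_{(u,0)(a^*,b,0)}$ liquidates on leaving this interval. Its value therefore solves $Lf=0$ with $f=\ell$ at both ends, and equals
$$f_{a^*}(x)-w_{a^*}(b)\,\psi(x)/\psi(b).$$
Since $s(a^*)=k$, we have $w_{a^*}(b)=o(b)$. By Lemma \ref{comp}, $\psi\ge\varepsilon f_{a^*}\ge\varepsilon\ell$ on $[z,\infty)$ for some $\varepsilon>0$. So the last term tends to $0$. \qed

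\pf{Corollary \ref{cases}} In G1 we have $s>k$ on $[u,z)$, so $s=k$ has no safe root. In G2 outside G2$'$, and in G3, the root $a_0$ is not safe by Theorem \ref{eqs}(a). In all these cases $b^*<\infty$ by Theorem \ref{eqs}(c). In G3, $s(a^*)>k$ gives $a^*<a_0$. Then (\ref{mono}) gives $A(a^*)\ge A(a_0)>K$, so (ii) holds.

In the remaining cases $a_0$ is safe, and Theorem \ref{eqs}(c) applies. For G2$'$ and G4 safety is Theorem \ref{eqs}(a). In G5, $a_0=u$. In H1 and H2, $f_{a_0}'$ is nonincreasing on $[z,\infty)$ with limit $k$, so $B(a_0)=0$. \qed

\medskip\noindent{\bf The correspondence with \cite{BP12}.} What follows serves only to match the two notations.

The coefficient of $g_2$ in $f_a$ is $f_a'(x_\lambda)/g_2'(x_\lambda)>0$, so $\beta(a)$ is well defined and continuous. We have $\beta(u)=1$, and $f_z''(z)=0$ gives $\beta(z)=h(z)$. For $a<a'$, the value of $f_a'f_{a'}-f_af_{a'}'$ at $a'$ is $r_a(a')$, which is positive by (\ref{wr}). It is also a positive multiple of $\beta(a)-\beta(a')$, because $g_1g_2'-g_1'g_2>0$. So $\beta$ is strictly decreasing, and $u_1$ is its inverse. The table now follows from the definitions.

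In G2--G4, the numbers $J_1(\alpha_0)$ and $J_2(\alpha_0)$ are defined in \cite{BP12} as limits for $a\uparrow a_0$, along which the intervals $(m,n)$ are nonempty. By (\ref{mono}), $f_a'$ decreases to $f_{a_0}'$, and the convergence is locally uniform. So these limits are $-A(a_0)$ and $B(a_0)$.

By Lemma \ref{comp} and (\ref{curv}), $g_1''>0$ on $[x_\lambda,\infty)$. If $\beta\in(h_\infty,1]$, then $g''(\cdot\,;\beta)=(h-\beta)g_1''$ is negative near infinity, and hence on $[x_\lambda,\infty)$ by (\ref{curv}). By continuity, $g(\cdot\,;\beta)$ is also concave there for $\beta=h_\infty<1$. Case H1 of \cite{BP12} is $h(z)\ge h_\infty$. Then $f_z$ is concave on $[z,\infty)$ with $f_z'(x_\lambda)<k$, so $s(z)<k$. Case H2 is $h(z)<h_\infty<1$ with $G(h_\infty)\le1$. In both cases $a_0$ exists and $\beta(a_0)\ge h_\infty$, so $f_{a_0}$ is concave on $[x_\lambda,\infty)$.

Finally, \cite{BP12} places $\tilde\beta=\beta(a^*)$ in an interval $(\alpha_0,\beta_0)$ when $b^*<\infty$. The lower bound says that $a^*<z$ and $s(a^*)>k$. The number $\beta_0$ is the largest $\beta_1\le\min\{1,h_\infty\}$ such that $\inf_{[x_\lambda,\infty)}f_a'\le k$ whenever $h(z)<\beta(a)<\beta_1$. We have $\tilde\beta<\min\{1,h_\infty\}$, since $a^*>u$ and $f_{a^*}$ is not concave on $[x_\lambda,\infty)$. Also $f_{a^*}'(\zeta_2)<k$. At this same point, $f_a'<k$ for $a$ near $a^*$ by continuity, and for all larger $a$ by (\ref{mono}). Hence $\tilde\beta<\beta_0$.

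\end{document}
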